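\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newcommand{\faqai}{\text{\sf FAQ-AI}}
\newcommand{\pqe}{\text{\sf PQE}}
\newcommand{\FP}{\text{\sf FP}}
\newcommand{\shP}{\#\text{\sf P}}
\newcommand{\ppdnf}{\text{\sf PP2DNF}}
\newcommand{\calH}{\mathcal H}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}
\newcommand{\roots}{\mathrm{roots}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Probabilistic Queries with Inequalities:\\
A Dichotomy for FAQ-AI, and None with Self-Joins under ETH}
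\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the data complexity of computing the probability of a Boolean query with inequality joins over a tuple-independent database. Without such joins, the dichotomy of Dalvi and Suciu says that every union of conjunctive queries is either in polynomial time or $\shP$-hard.

We show that this dichotomy does not extend to inequality joins, assuming the Exponential Time Hypothesis (ETH). For every $d\ge1$ we construct a conjunctive query with order comparisons, self-joins and constants whose probability can be computed in time $2^{O(\log^{d+1}N)}$ and, under ETH, not in time $2^{o(\log^{d+1}N)}$. Under ETH these queries form an infinite strict hierarchy between the two cases of the dichotomy.

We then prove a dichotomy for queries with additive inequalities in the $\faqai$ form of Abo Khamis et al., where there are no self-joins and the summands of the inequalities are given by tables in the input. An explicit condition on the hypergraph separates polynomial time from $\shP$-hardness. The same condition classifies the self-join-free conjunctive queries with fixed linear inequalities in which no variable occurs in two inequalities. Our intermediate queries also use no variable in two inequalities, so within this class it is self-joins that break the dichotomy.
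\end{abstract}

\section{Introduction}

This article asks how hard it is to compute the probability of a query with inequalities, when the tuples of the database are present independently of one another.

For queries without inequalities there are only two answers. Dalvi and Suciu proved that the problem is in polynomial time or $\shP$-hard for every self-join-free conjunctive query~\cite{DS07a}, for every conjunctive query~\cite{DS07b}, and for every union of conjunctive queries~\cite{DS12}. Their theorem on conjunctive queries allows constants, and comparisons between variables that occur together in an atom. It does not allow comparisons across atoms, which are the usual way to relate times, positions or prices in different tuples.

For such inequality joins, Olteanu and Huang~\cite{OH09} found a tractable class, the IQ queries, as well as some hard cases. Abo Khamis et al.~\cite[Appendix A.2]{FAQAI} revisited the IQ queries in their framework of functional aggregate queries with additive inequalities ($\faqai$). These results leave two questions. Does the dichotomy extend to inequality joins? Which $\faqai$ queries are tractable on probabilistic data? We answer the first negatively, under ETH, and the second completely.

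\subsection{Motivating examples}

The tractability boundary is not visible from the equality joins, nor from the cyclicity of the query.

\begin{example}\label{ex:sjf}
The equality joins of each of the following queries are tractable on their own:
\begin{align*}
Q_{\rm a}() &\leftarrow R(a_1,a_2)\wedge S(b_1,b_2)\wedge T(c_1,c_2)\wedge a_2\le b_1\wedge b_2\le c_1\wedge c_2\le a_1,\\
Q_{\rm b}() &\leftarrow R(a_1,a_2,a_3)\wedge S(b_1,b_2,b_3)\wedge a_1\le b_1\wedge a_2\le b_2\wedge a_3\le b_3,\\
Q_{\rm c}() &\leftarrow R(x,u)\wedge S(x,v)\wedge T(z_1,z_2)\wedge u\le z_1\wedge z_2\le v.
\end{align*}
We will see that $Q_{\rm a}$ is in polynomial time although its inequalities form a cycle. Query $Q_{\rm b}$ is $\shP$-hard, but becomes tractable if one inequality is dropped. Query $Q_{\rm c}$ is $\shP$-hard, but becomes tractable if $z_2\le v$ is replaced by $z_2\le x$.\qed
\end{example}

A self-join can produce a third kind of behavior.

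\begin{example}\label{ex:intervals}
A table stores time intervals, each with a level $\ell$ and two labels $x,y$. Call the table consistent if it obeys these rules.
\begin{itemize}
\item No interval is stored twice, and no two intervals cross.
\item Of two intervals with a common start or a common end, the longer has the smaller level.
\item Intervals with a common start agree on $x$.
\item If one interval ends where another of the same level starts, they agree on $y$.
\end{itemize}
Inconsistency is expressed by joining the table with itself on a Boolean combination of comparisons. Its probability can be computed in time $N^{O(\log N)}$ and, under ETH, not in time $N^{o(\log N)}$.\qed
\end{example}

\subsection{The probabilistic evaluation problem}

A \emph{tuple-independent database} is a finite set of tuples over $\mathbb Q$, each with a rational probability $p(t)$. A random \emph{world} contains each tuple $t$ independently with probability $p(t)$. For a fixed Boolean query $Q$, the problem $\pqe(Q)$ is to compute the probability $\Pr[Q]$ that the world satisfies $Q$. We write $N$ for the size of the input in bits.

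A \emph{conjunctive query with comparisons} is an existentially quantified conjunction of relational atoms and conditions $u<v$, where every variable occurs in a relational atom. It has a \emph{self-join} if some relation symbol is used twice.

We also consider the Boolean $\faqai$ queries of~\cite{FAQAI}.

\begin{definition}[Probabilistic $\faqai$]
Let $\calH=(\calV,\calE_s\cup\calE_\ell)$ be a multi-hypergraph with nonempty edges, in which the \emph{skeleton} edges $\calE_s$ cover $\calV$. The edges in $\calE_\ell$ are called \emph{ligaments}. The query of $\calH$ is
\[
Q_\calH()\leftarrow \bigwedge_{K\in\calE_s}R_K(\bm x_K)\ \wedge\ \bigwedge_{S\in\calE_\ell}\Big[\sum_{v\in S}\theta^S_v(x_v)\le0\Big],
\]
where the symbols $R_K$ are distinct. An input of $\pqe(\calH)$ consists of a tuple-independent database and integer-valued tables $\theta^S_v$ on its active domain. The output is $\Pr[Q_\calH]$.
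\end{definition}

As in~\cite{FAQAI}, the functions $\theta^S_v$ belong to the input.

\subsection{Our contributions}

\paragraph*{An infinite hierarchy of intermediate queries}
Section~\ref{sec:hierarchy} determines the complexity of a family of queries that begins with Example~\ref{ex:intervals}.

\begin{theorem}\label{thm:hierarchy}
For every $d\ge1$ there is a conjunctive query $Q_d^*$ with comparisons, self-joins and constants, in which each variable occurs in at most one comparison, such that:
\begin{enumerate}
\item[(a)] $\pqe(Q_d^*)$ can be solved in time $2^{O(\log^{d+1}N)}$.
\item[(b)] Assuming ETH, it cannot be solved in time $2^{o(\log^{d+1}N)}$, even if all probabilities are $1/2$.
\end{enumerate}
Both statements also hold for a constant-free union $Q_d$ of conjunctive queries with comparisons, each with at most two relational atoms.
\end{theorem}

\begin{cor}\label{cor:hierarchy}
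Assume ETH. No $\pqe(Q_d^*)$ is in polynomial time or $\shP$-hard. Moreover, $\pqe(Q_d^*)$ reduces to $\pqe(Q_{d+1}^*)$ in polynomial time, but not conversely.
\end{cor}

So, under ETH, no classification into finitely many polynomial-time degrees is possible. The queries are explicit and involve no diagonalization. They allow a grid with $k$ rows to be encoded, but only at a cost exponential in $k^{1/d}$.

\paragraph*{A dichotomy for $\faqai$}
Section~\ref{sec:dichotomy} defines \emph{safe} hypergraphs by three conditions on how the ligaments link the connected components of the skeleton.

\begin{theorem}\label{thm:dichotomy}
If $\calH$ is safe, then $\pqe(\calH)$ is in polynomial time. Otherwise it is $\shP$-hard.
\end{theorem}

Any number of inequalities of any arity is allowed, and they may involve join variables. For $\calE_\ell=\emptyset$ this is the dichotomy of~\cite{DS07a}.

\paragraph*{Fixed inequalities}
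Corollary~\ref{cor:fixed} transfers the dichotomy to self-join-free conjunctive queries with fixed linear inequalities, provided that each variable occurs in at most one inequality. Self-joins are the only reason why the queries $Q_d^*$ lie outside this class. We do not classify self-join-free queries that reuse a variable in several fixed inequalities. For them, safety is sufficient for tractability, but our hardness proofs do not apply.

\subsection{Related work}

The dichotomy of Dalvi and Suciu has been carried over to restricted probabilities~\cite{KS21,AK22}, to a fragment with negation~\cite{FO16}, and to homomorphism-closed queries on graphs~\cite{AC22}. For disequality and inequality joins there are the partial results of~\cite{OH08,OH09}; see the overview in~\cite[Section 2]{AC22}. In an IQ query, as presented in~\cite{FAQAI}, each atom contributes at most one variable to the inequalities, so none of the queries of Example~\ref{ex:sjf} is IQ. Order has also been studied in symmetric weighted model counting~\cite{Toth26}, where the input is a domain size rather than a database.

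Intermediate problems exist by Ladner's theorem~\cite{Ladner}, but that theorem does not place them in any query language. The geometry behind our queries is that of the binary tiling of the hyperbolic plane. Related logarithmic behavior appears in the layered wheels of Sintiari and Trotignon~\cite{ST21}, and in the tight quasi-polynomial bounds of Kisfaludi-Bak for hyperbolic intersection graphs~\cite{KB20}. In those settings the input is promised to have the special structure. Here the input is arbitrary, and the query forces the structure on every world that falsifies it.

We borrow several techniques. Our lower bound uses the row-and-column encoding of grid tiling~\cite{Marx07}. Our upper bound combines dynamic programming on non-crossing intervals~\cite{Gavril} with the heavy/light distinction of~\cite{ST83}. Lemma~\ref{lem:pointer} is a probabilistic form of the propagation algorithm for max-closed constraints~\cite{JC95}.

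\section{Preliminaries}

All bounds are in data complexity, and all reductions are polynomial-time Turing reductions. A tuple of probability $1$ is \emph{certain}. ETH states that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

A self-join-free conjunctive query is \emph{hierarchical} if, for any two variables, the sets of atoms containing them are disjoint or nested. A connected hierarchical query has a variable that occurs in all its atoms. We use the following known results.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item[(a)] {\rm\cite{IPZ01}} Under ETH, 3-colorability of $n$-vertex graphs has no $2^{o(n)}$-time algorithm.
\item[(b)] {\rm\cite{PB83}} The following problem, $\ppdnf$, is $\shP$-hard: given a bipartite graph, compute the probability that a uniformly random vertex set contains both ends of some edge.
\item[(c)] {\rm\cite{DS07a}} $\pqe(Q)$ is $\shP$-hard for every non-hierarchical self-join-free conjunctive query $Q$ without inequalities.
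\item[(d)] {\rm\cite{Vadhan}} Counting vertex covers, or equivalently independent sets, is $\shP$-hard, even in planar graphs.
\item[(e)] {\rm\cite{Sch89,Sch90}} Given a planar graph, one can compute in polynomial time three linear orders on its vertices and edges such that a vertex $v$ precedes an edge $e$ in all three if and only if $v\in e$.
\end{enumerate}
\end{theorem}

\section{Intermediate queries}\label{sec:hierarchy}

We first prove Theorem~\ref{thm:hierarchy} for the unions $Q_d$. Section~\ref{sec:single} then turns each union into one conjunctive query.

\subsection{The queries}

Fix $d\ge1$. There is one relation $R(a_1,b_1,\dots,a_d,b_d,\ell,x,y,z)$. A tuple $t$ is \emph{well-formed} if
\[a_1\le\dots\le a_d<b_d\le\dots\le b_1.\]
It then describes nested intervals $I_j(t)=[a_j,b_j]$. Primes denote the columns of a second tuple $t'$.

\begin{definition}[The query $Q_d$]
Let $t\ne t'$ be well-formed, and let $j$ be the least index with $I_j(t)\ne I_j(t')$. The tuples \emph{conflict} if one of the following holds, possibly after exchanging $t$ and $t'$.
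\begin{itemize}
\item[(C0)] There is no such index $j$.
\item[(C1)] $a_j<a_j'<b_j<b_j'$.
\item[(C2)] $a_j=a_d=a_j'=a_d'$ and $b_j'<b_j$, and either $\ell\ge\ell'$ or $x\ne x'$.
\item[(C3)] $b_j=b_d=b_j'=b_d'$ and $a_j<a_j'$, and $\ell\ge\ell'$.
\item[(C4)] $b_j=b_d=a_j'=a_d'$ and $\ell=\ell'$, and $y\ne y'$.
\end{itemize}
A set of tuples is \emph{consistent} if all its tuples are well-formed and no two conflict. The query $Q_d$ says that $R$ is not consistent.
\end{definition}

In disjunctive normal form, $Q_d$ is a constant-free union of queries with one or two atoms and conditions of the forms $u=v$ and $u<v$. The query $Q_1$ is that of Example~\ref{ex:intervals}, with an extra column $z$. This column matters only in (C0), and serves to make all probabilities $1/2$ in the lower bound.

\subsection{The lower bound}

For $d=1$ the construction is easy to picture. Row $r$ cuts $[0,k]$ into intervals of length $2^{-r}$. Condition (C4) carries a value $y$ along each row, and (C2) carries a value $x$ down each integer position. This gives a $k\times k$ grid with about $k2^k$ cells. Larger $d$ makes the rows cheaper.

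\begin{proposition}\label{prop:lower}
Under ETH, $\pqe(Q_d)$ cannot be solved in time $2^{o(\log^{d+1}N)}$, even if all probabilities are $1/2$.
\end{proposition}

\begin{proof}
We reduce from 3-colorability. After adding isolated vertices, which increases the number of vertices by at most a constant factor, the graph $\Gamma$ has $n=m^{d+1}$ vertices. Split them into $k=m^d$ groups of size $m$, numbered $0,\dots,k-1$. Identify the 3-colorings of a group with the numbers in $[3^m]$. Call $(i,x)$ and $(i',y)$ \emph{compatible} in two cases:
\begin{itemize}
\item $i=i'$, and $x=y$ is a proper coloring of group $i$;
\item $i\ne i'$, and the colorings $x$ of group $i$ and $y$ of group $i'$ leave no edge between the groups monochromatic.
\end{itemize}

A \emph{row} is a vector $r\in\{0,\dots,m-1\}^d$. Let $\ell(r)\in\{0,\dots,k-1\}$ be its lexicographic rank. A \emph{cell} of row $r$ is a sequence $I_1\supseteq\dots\supseteq I_d$ of dyadic subintervals of $[0,k]$, where $I_j$ has length $2^{-(r_1+\dots+r_j)}$. A cell determines its row, and the last intervals of the cells of a row tile $[0,k]$. The number of cells is $s\le k^22^{dm}$.

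For $\lambda\ge1$ we build a database $D_\lambda$ with all probabilities $1/2$. For each cell of each row $r$, it contains the tuples $(I_1,\dots,I_d,\ell(r),x,y,z)$ with $y\in[3^m]$, $z\in[\lambda]$, and $x$ as follows. If the left end $a_d$ of $I_d$ is an integer $i$, then $x$ is any value such that $(i,x)$ and $(\ell(r),y)$ are compatible. Otherwise $x=0$.

By (C0), a consistent set has at most one tuple per cell. Consider tuples from two different cells, in rows $r$ and $r'$, that first differ at index $j$. Then $r_i=r_i'$ for $i<j$. Dyadic intervals do not cross, so (C1) fails. If $I_j\supsetneq I_j'$, then $r_j<r_j'$ and so $\ell<\ell'$. Hence (C3) fails, and (C2) can hold only if $a_d=a_d'$ and $x\ne x'$, which forces $a_d$ to be an integer. Finally, (C4) can hold only for consecutive cells of one row with $y\ne y'$.

These two situations do produce conflicts. If $a_d=a_d'$ is an integer, then all intervals of both cells start there, so (C2) applies. If the cells are consecutive in one row and meet at a point $c$, then $I_j$ and $I_j'$ are distinct dyadic intervals of equal length. They therefore meet at $c$, and (C4) applies.

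So a set with one tuple per cell is consistent exactly when $y$ is constant along each row and $x$ is constant at each integer position. Every row has a cell starting at each $i\in\{0,\dots,k-1\}$. By compatibility, the consistent sets of size $s$ in $D_1$ therefore correspond bijectively to the proper 3-colorings of $\Gamma$.

Let $c_i$ be the number of consistent sets of size $i$ in $D_1$, and let $|D_\lambda|$ be the number of tuples of $D_\lambda$. On $D_\lambda$ we have
\[\Pr[\neg Q_d]=2^{-|D_\lambda|}\sum_{i=0}^s c_i\lambda^i.\]
Evaluating at $\lambda=1,\dots,s+1$ and interpolating gives $c_s$. The number of calls, their sizes, and the remaining work are all $2^{O(m)}$. An algorithm as in the statement would thus decide 3-colorability in time $2^{o(m^{d+1})}=2^{o(n)}$.
\end{proof}

\subsection{The upper bound}

The input may now contain arbitrary crossing intervals and labels. We decompose each consistent \emph{world} in a canonical way, and then sum over these decompositions.

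We may assume that all probabilities are below $1$. Indeed, if each $p(t)$ is replaced by $\xi p(t)$, the answer is a polynomial in $\xi$ of degree at most $N$, which can be interpolated from values $\xi\in(0,1)$. Put $w(t)=p(t)/(1-p(t))$ and $w(W)=\prod_{t\in W}w(t)$. Then
\begin{equation}\label{eq:partition}
\Pr[\neg Q_d]=\prod_t(1-p(t))\cdot\sum_{W\text{ consistent}}w(W).
\end{equation}
It remains to compute the sum, for which we discard the tuples that are not well-formed. Replace interval endpoints by their ranks, so that they lie in $\{1,\dots,D-1\}$ with $D=O(N)$. From now on an \emph{interval} has positive length and integer endpoints in $[0,D]$. No tuple has endpoint $0$ or $D$.

\subsubsection{A grammar for laminar sets}

Call a set of tuples \emph{laminar} if no pair satisfies (C0) or (C1). A \emph{prefix} is a sequence $\pi$ of at most $d$ nested intervals. For $|\pi|<d$, a tuple \emph{extends} $\pi$ if its first $|\pi|$ intervals form $\pi$, and its \emph{next interval} is then $I_{|\pi|+1}(t)$. For each subinterval $I$ of the last interval of $\pi$ (of $[0,D]$, if $\pi$ is empty), define three families:
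\begin{itemize}
\item $\sA(\pi,I)$ consists of the laminar sets of input tuples that extend $\pi$ and have their next intervals inside $I$.
\item $\sB(\pi,I)$ consists of the sets in $\sA(\pi,I)$ in which $I$ occurs as a next interval. If $I$ has length $1$, we instead let $\sB(\pi,I)$ contain all of $\sA(\pi,I)$.
\item $\sC(\pi,I)$ consists of the sets in $\sA(\pi,I)$ in which $I$ does not occur as a next interval.
\end{itemize}
If $|\pi|=d$ and $I$ is the last interval of $\pi$, then $\sA(\pi,I)$ consists of $\emptyset$ and the singletons $\{t\}$ whose intervals are $\pi$.

We use the names of these families as the symbols of an acyclic grammar. A symbol has \emph{depth} $|\pi|$ and \emph{interval} $I$. The rules are
\begin{align*}
\sA(\pi,I)&\to\varepsilon,\qquad \sA(\pi,I)\to t &&(|\pi|=d,\ t\text{ has intervals }\pi),\\
\sA(\pi,I)&\to \sA(\pi I,I)\,/\,\sC(\pi,I) &&(|\pi|<d),\\
\sB(\pi,I)&\to \sA(\pi I,I)\,/\,\sC(\pi,I) &&(\text{first part nonempty, unless $I$ has length }1),\\
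\sC(\pi,I)&\to\varepsilon &&(I\text{ has length }1),\\
\sC(\pi,[a,b])&\to \sB(\pi,[a,c])\mid\sA(\pi,[c,b]) &&(a<c<b).
\end{align*}
Here $/$ and $\mid$ are binary constructors. A node of a derivation tree that uses $/$ is a \emph{stack node}, and one that uses $\mid$ is a \emph{side node}. A derivation $\Delta$ yields the set $W(\Delta)$ of tuples at its leaves.

To enforce the condition in the rule for $\sB$, attach to each symbol a bit recording whether its yield is empty, and delete the symbols that have no derivation. We leave this bit implicit. The grammar has $N^{O(1)}$ rules. The start symbol is $\sA(\emptyset,[0,D])$, with either value of the bit.

\begin{lemma}\label{lem:grammar}
The map $\Delta\mapsto W(\Delta)$ is a bijection from the derivations of a symbol to its family.
\end{lemma}

\begin{proof}
We use induction over the grammar; the leaf rules are immediate. A set in $\sA(\pi,I)$ or $\sB(\pi,I)$ splits uniquely into the tuples with next interval $I$ and the others. Conversely, the union of two such parts is laminar, since $I$ crosses none of its subintervals.

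Let $W\in\sC(\pi,[a,b])$ with $b>a+1$. Let $c$ be the right end of the longest next interval starting at $a$, or $a+1$ if there is none. Then $c<b$. No next interval has $c$ in its interior, by the choice of $c$ and laminarity. So $W$ splits into a set in $\sB(\pi,[a,c])$ and a set in $\sA(\pi,[c,b])$. Conversely, the union of two such sets is laminar, and the definition of $\sB$ forces their split point to be the $c$ just described.
\end{proof}

\subsubsection{Seams}

Each derivation $\Delta$ has two lists of tuples, $\lft(\Delta)$ and $\rgt(\Delta)$. Both are empty at a leaf $\varepsilon$, and both are $(t)$ at a leaf $t$. At a stack node $\Delta_1/\Delta_2$, each list is the concatenation of the corresponding lists of $\Delta_1$ and $\Delta_2$. At a side node $\Delta_1\mid\Delta_2$, we put $\lft(\Delta)=\lft(\Delta_1)$ and $\rgt(\Delta)=\rgt(\Delta_2)$. The two remaining lists form the \emph{seam} of that node:
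\[(U,V)=(\rgt(\Delta_1),\lft(\Delta_2)).\]
The seam is \emph{good} if $\ell$ strictly increases along each list, $x$ is constant on $V$, and tuples $u\in U$, $v\in V$ with equal $\ell$ have equal $y$.

\begin{lemma}\label{lem:seams}
Let $\Delta$ be a derivation of the start symbol. Then $\lft(\Delta)$ and $\rgt(\Delta)$ are empty, and $W(\Delta)$ is consistent if and only if all seams of $\Delta$ are good.
\end{lemma}

\begin{proof}
Two tuples that are separated at a node of depth $j-1$ first differ at index $j$. Their $j$th intervals are strictly nested if the node is a stack node, and have disjoint interiors if it is a side node. Induction now gives the following at every node with interval $[a,b]$. Its left list consists of its tuples with $a_d=a$, and its right list consists of those with $b_d=b$. In either list, an earlier tuple has a strictly larger interval than a later one at the first index where they differ. In particular, both lists are empty at the root.

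Consider the seam $(U,V)$ of a side node with prefix $\pi$ and split point $c$. For all $j>|\pi|$, the tuples of $U$ have $b_j=c$ and the tuples of $V$ have $a_j=c$. So a violation of goodness within $V$, within $U$, or between them is a conflict of type (C2), (C3), or (C4), respectively.

Conversely, let $t,t'\in W(\Delta)$ conflict, and let $\nu$ be the node that separates them. The conflict is not (C0) or (C1). If it is (C4), then $\nu$ is a side node with split point $b_j=a_j'$. Thus $t\in U$ and $t'\in V$, and the seam of $\nu$ is not good.

If it is (C2), then $\nu$ is a stack node with interval $I_j(t)$, and $t$ precedes $t'$ in the left list of $\nu$. The left list of a node is a sublist of that of its parent, unless the node is the second child of a side node. Since the left list of the root is empty, this exception occurs on the path from $\nu$ to the root. There $t$ and $t'$ both lie in the list $V$ of a seam, which is not good. The case (C3) is symmetric.
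\end{proof}

A seam can be tested by \emph{merging} its lists. The state $q$ of the merge records the last tuple taken from each list, and the initial state $q_0$ records none. A step takes the head with the smaller $\ell$, preferring $U$ on ties, or the only head if one list is exhausted. It rejects if the new tuple and a recorded one violate goodness.

A good seam is clearly accepted. If a seam is accepted, then the conditions within each list hold, since they were tested on consecutive tuples. Tuples of equal $\ell$ were therefore taken consecutively, and their $y$-values were compared. So the merge accepts exactly the good seams. It has $O(N^2)$ states.

\subsubsection{Threads}

Seams can be long, so we cannot use the lists as states of a dynamic program. Instead we cut each derivation along a small subtree that runs between its seams.

At a side node, call the child with the shorter interval \emph{light} (the first child on ties) and the other \emph{heavy}. A \emph{thread} of a symbol is a partial derivation in which exactly the heavy children are left unexpanded. Every derivation extends a unique thread. The weight $w(\tau)$ of a thread $\tau$ is the product of the weights of its tuples.

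\begin{lemma}\label{lem:threads}
A thread applies $O(\log^dN)$ rules. Hence there are $2^{O(\log^{d+1}N)}$ threads.
\end{lemma}

\begin{proof}
Let $h_j$ be the maximum number of rules applied in a thread whose root has depth $j$, so that $h_d=1$. For $j<d$, the expanded nodes of depth $j$ form a path on which $\sA$- or $\sB$-symbols alternate with $\sC$-symbols. The length of the interval at least halves at each side node. So the path has at most $g=1+\log_2D$ nodes of each kind, and each node of the first kind has one child of depth $j+1$. Thus $h_j\le g(2+h_{j+1})$. A thread is determined by its rules in preorder, and there are $N^{O(1)}$ rules.
\end{proof}

A side node of a thread is \emph{open to the right} if its second child is heavy, and \emph{open to the left} otherwise. A \emph{right completion} of a thread chooses a derivation for the heavy child of every node open to the right. Its weight is the product of the weights of the tuples it adds. A \emph{left completion} is defined symmetrically. The derivations extending $\tau$ correspond to the pairs of a left and a right completion of $\tau$.

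The two completions do not interact. By the recursive definition of $\rgt$, the right list at any expanded node of $\tau$ depends only on $\tau$ and the right completion. Hence so does the seam at any node open to the right. Call a right completion \emph{good} if these seams, and all seams inside the derivations it adds, are good. The same applies on the left. A derivation has only good seams if and only if both of its completions are good.

\begin{proposition}\label{prop:upper}
$\pqe(Q_d)$ can be solved in time $2^{O(\log^{d+1}N)}$.
\end{proposition}

\begin{proof}
A \emph{pile} is a possibly empty sequence of threads whose roots have strictly decreasing depths. It has at most $d+1$ threads. For piles $\sigma,\sigma'$ and a merge state $q$, consider the ways to choose a good right completion of each thread of $\sigma$ and a good left completion of each thread of $\sigma'$. Such a choice gives two lists: the concatenated right lists of $\sigma$ and the concatenated left lists of $\sigma'$. Let $F(\sigma,\sigma',q)$ be the total weight of the choices whose lists are accepted by the merge started in state $q$. The weights of the threads themselves are not included.

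By Lemmas~\ref{lem:grammar} and~\ref{lem:seams}, the sum in~\eqref{eq:partition} equals
\[\sum_\tau w(\tau)\,F(\tau,\emptyset,q_0)\,F(\emptyset,\tau,q_0),\]
where $\tau$ ranges over the threads of the start symbol.

We give a recurrence for $F$. Suppose that $\sigma=\tau\sigma_0$, where $\tau$ is not a single tuple. There are four cases.
\begin{enumerate}
\item If $\tau$ is a leaf $\varepsilon$, then $F(\sigma,\sigma',q)=F(\sigma_0,\sigma',q)$.
\item If $\tau=\tau_1/\tau_2$, then $F(\sigma,\sigma',q)=F(\tau_1\tau_2\sigma_0,\sigma',q)$.
\item If the root of $\tau$ is open to the left and has light subthread $\tau_1$, then $F(\sigma,\sigma',q)=F(\tau_1\sigma_0,\sigma',q)$.
\item If the root of $\tau$ is open to the right and has light subthread $\tau_1$ and heavy symbol $Z$, then
\begin{equation}\label{eq:rec}
F(\sigma,\sigma',q)=\sum_{\eta\text{ thread of }Z}w(\eta)\,F(\tau_1,\eta,q_0)\,F(\eta\sigma_0,\sigma',q).
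\end{equation}
\end{enumerate}
The first three identities follow from the definition of $\rgt$. In the fourth case, a right completion of $\tau$ consists of a right completion of $\tau_1$, a thread $\eta$ of $Z$, and a left and a right completion of $\eta$. It is good exactly when these three completions and the seam at the root of $\tau$ are good. That seam depends only on the right completion of $\tau_1$ and the left completion of $\eta$. These two are summed in $F(\tau_1,\eta,q_0)$. The right list of $\tau$ is that of $\eta$, which depends only on the right completion of $\eta$. This proves~\eqref{eq:rec}.

Mirror-image rules apply if $\sigma'$ begins with a thread that is not a single tuple. If no rule applies, then each pile is empty or begins with a single tuple. If both are empty, then $F=1$. Otherwise the next step of the merge is determined. If it rejects, then $F=0$. If not, we remove the tuple taken and update $q$.

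All arguments in these rules are piles, because a stack node of depth $j$ has children of depths $j+1$ and $j$, and a side node preserves depth. To see that the recurrence terminates, let $\mu(X)$ be the largest size of a derivation of the symbol $X$. The sum of $\mu$ over the root symbols of both piles strictly decreases in every recursive call.

By Lemma~\ref{lem:threads} there are $2^{O(\log^{d+1}N)}$ triples $(\sigma,\sigma',q)$, and the sum in~\eqref{eq:rec} obeys the same bound. Each value of $F$ is a sum of $2^{O(N)}$ products in which every weight occurs at most $2(d+1)$ times, so it has polynomially many bits. Memoization gives the claimed time.
\end{proof}

\subsection{From a union to one conjunctive query}\label{sec:single}

The union can be replaced by a selector relation that picks a disjunct. The selector is itself probabilistic and may contain arbitrary tuples. We use a comparison to make these tuples harmless.

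\begin{lemma}\label{lem:single}
Let $Q$ be a constant-free union of conjunctive queries with comparisons over one relation $R$. There is a conjunctive query $Q^*$ with comparisons and constants, in which each variable occurs in at most one comparison, such that $\pqe(Q)$ and $\pqe(Q^*)$ reduce to each other by calls of size $O(N)$. The reduction from $\pqe(Q)$ maps inputs with all probabilities $1/2$ to inputs of the same kind.
\end{lemma}

\begin{proof}
First we separate the comparisons. Write each disjunct with distinct variables in all positions and a list of at most $\kappa$ conditions $u=v$ or $u<v$, where $\kappa\ge1$. Give $R$ $\kappa$ copies of every column, and let the $j$th condition use the $j$th copies. Add one-atom disjuncts saying that one copy of a column is smaller than another. Finally, eliminate equalities by identifying variables. Each variable now occurs in at most one comparison.

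A tuple with unequal copies makes the new union true. On the other tuples, the new union behaves as $Q$ does. So the two evaluation problems reduce to each other. Let $P=P_1\vee\dots\vee P_k$ be the new union, without its unsatisfiable disjuncts. We may assume $k\ge1$.

Add one more column $g$ to $R$, and call the tuples with a given value of $g$ a \emph{slice}. Let $P_i[g_i]$ be $P_i$ with the variable $g_i$ in this column of every atom. For each $i$, fix a finite set of tuples in slice $1$ that satisfies $P_i$. Let $\mathit{Sel}$ be a new relation of arity $k$. Let $\gamma$ be the conjunction of all the fixed tuples and the atoms $\mathit{Sel}(\bm e_1),\dots,\mathit{Sel}(\bm e_k)$, where the $\bm e_i$ are the unit vectors. With the variables of different $P_i$ renamed apart, put
\[
Q^*()\leftarrow\gamma\ \wedge\ \mathit{Sel}(s_1,\dots,s_k)\ \wedge\ \bigwedge_{i=1}^k\big(P_i[g_i]\wedge s_i<g_i\big).
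\]
Let $E$ be the event that some present tuple of $\mathit{Sel}$ has all coordinates below $1$. Suppose that $\gamma$ holds. We claim that $Q^*$ holds if and only if $E$ holds or $P$ holds in some slice $g>1$.

If $E$ holds, take every $g_i=1$. If $P_i$ holds in a slice $g>1$, take the selector $\bm e_i$, put $g_i=g$, and put $g_j=1$ for $j\ne i$. Conversely, if $Q^*$ holds and $E$ fails, then the chosen selector has some $s_i\ge1$, so $P_i$ holds in the slice $g_i>1$.

The event $\gamma$, the event $E$, and the slices $g>1$ involve disjoint sets of tuples. Hence
\[
\Pr[Q^*]=\Pr[\gamma]\Big(1-\Pr[\neg E]\prod_{g>1}\Pr[\neg P\text{ in slice }g]\Big).
\]
This reduces $\pqe(Q^*)$ to $\pqe(P)$. For the converse, place the given database in slice $2$ and add only the tuples of $\gamma$, each with probability $1/2$. Then $\Pr[Q^*]=\Pr[\gamma]\Pr[P]$.
\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} and Lemma~\ref{lem:single} prove Theorem~\ref{thm:hierarchy}.

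\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Polynomial time is excluded by Theorem~\ref{thm:hierarchy}(b). If $\pqe(Q_d^*)$ were $\shP$-hard, part (a) would give a quasi-polynomial algorithm for 3-SAT. Repeating the last interval of each tuple reduces $\pqe(Q_d)$ to $\pqe(Q_{d+1})$, and Lemma~\ref{lem:single} transfers this to the starred queries. A reduction in the other direction would solve $\pqe(Q_{d+1}^*)$ in time $2^{O(\log^{d+1}N)}$, contradicting part (b).
\end{proof}

\section{A dichotomy for $\faqai$}\label{sec:dichotomy}

\subsection{Safe hypergraphs}

A \emph{block} of $\calH$ is the vertex set of a connected component of the skeleton. A \emph{root} of a block $B$ is a variable that lies in every skeleton edge of $B$, and $\roots(B)$ is the set of these variables. For $U\subseteq\calV$, the hypergraph $\calH[U]$ is obtained by intersecting every edge with $U$ and dropping the empty intersections.

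The \emph{block graph} $G(\calH)$ is a simple bipartite graph. Its nodes are the blocks, and the ligaments that meet at least two blocks. Each such ligament is adjacent to the blocks it meets. Parallel ligaments are different nodes.

\begin{definition}[Safe hypergraph]
The hypergraph $\calH$ is \emph{safe} if every block $B$ satisfies the following conditions. In particular, the empty hypergraph is safe.
\begin{itemize}
\item[(S1)] $B$ has a root, and $\calH[B\setminus\roots(B)]$ is safe.
\item[(S2)] $B$ lies on at most one cycle of $G(\calH)$.
\item[(S3)] If $B$ lies on a cycle, then at least one of its two neighbors $S$ on that cycle satisfies $S\cap B\subseteq\roots(B)$.
\end{itemize}
\end{definition}

If $\calH$ is safe and $U$ is a union of blocks, then $\calH[U]$ is safe. Its blocks are blocks of $\calH$, and its block graph is a subgraph of $G(\calH)$.

\begin{example}
In Example~\ref{ex:sjf}, the block graph of $Q_{\rm a}$ is a cycle and all variables are roots, so $Q_{\rm a}$ is safe. The block graph of $Q_{\rm b}$ is $K_{2,3}$, which violates (S2). The block $\{x,u,v\}$ of $Q_{\rm c}$ violates (S3). Three unary atoms with one additive inequality over all their variables are safe. A second such inequality violates (S2).\qed
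\end{example}

\subsection{Evaluating safe queries}

Cycles of inequalities are handled by moving one pointer through each relation. No pointer ever moves back, so the tuples ahead of the pointers are still independent.

\begin{lemma}\label{lem:pointer}
Fix $m$. Let $P_1,\dots,P_m$ be disjoint linearly ordered sets of independently present items. Consider polynomial-time testable constraints on $P_1\times\dots\times P_m$. Suppose that each constraint has a \emph{target} $i$ with this property: if $\bm t$ violates it, then so does every $\bm t'\ge\bm t$ with $t_i'=t_i$, where $\ge$ is coordinatewise. Then the probability that some tuple of present items satisfies all constraints is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $f(\bm t)$ be the probability that a solution $\bm t'\ge\bm t$ exists when the items of $\bm t$ are made certain. If $\bm t$ satisfies all constraints, then $f(\bm t)=1$. Otherwise pick a violated constraint, with target $i$. No solution $\bm t'\ge\bm t$ uses $t_i$. Conditioning on the next present item of $P_i$ gives
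\[
f(\bm t)=\sum_{u>t_i}p(u)\prod_{t_i<v<u}(1-p(v))\cdot f(t_1,\dots,t_{i-1},u,t_{i+1},\dots,t_m).
\]
There are polynomially many tuples $\bm t$. The answer is the sum over all $\bm t$ of $f(\bm t)$ times the probability that each $t_i$ is the first present item of $P_i$.
\end{proof}

The lemma also covers IQ queries with arbitrary inequality graphs. Order each relation by its inequality column, and give $X_i\le X_j$ the target $j$.

\begin{proposition}\label{prop:safe}
If $\calH$ is safe, then $\pqe(\calH)$ is in polynomial time.
\end{proposition}

\begin{proof}
We use induction on $|\calV|$; the empty case is trivial. Note that a constant can be added to the left-hand side of a ligament by changing one table, and that a ligament can be switched off by setting its tables to zero. If $G=G(\calH)$ is disconnected, we multiply the probabilities of its components. So let $G$ be connected.

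\emph{Case 1: there is one block.} Let $Z$ be its set of roots. For each assignment $\bm r$ to $Z$ that occurs in the data, let $E_{\bm r}$ be the event that some satisfying assignment extends $\bm r$. Every atom contains $Z$, so these events are independent. To compute $\Pr[E_{\bm r}]$, substitute $\bm r$. The atoms with variable set $Z$ become independent ground atoms, and the ligaments inside $Z$ become constant tests. The rest is an instance of $\calH[\calV\setminus Z]$, which is safe by (S1).

\emph{Case 2: some ligament $S$ is a cut node of $G$.} Partition $\calV$ into nonempty unions of blocks $U_1,U_2$ such that $S$ is the only ligament meeting both. Let $M_i$ be the minimum of $\sum_{v\in S\cap U_i}\theta_v^S(x_v)$ over the assignments to $U_i$ that satisfy all atoms and ligaments contained in $U_i$. Put $M_i=\infty$ if there is no such assignment. The variables $M_1,M_2$ are independent, and we can list polynomially many candidates for their values. Each $\Pr[M_i\le c]$ is an instance of the safe hypergraph $\calH[U_i]$. From the two distributions we compute $\Pr[Q_\calH]=\Pr[M_1+M_2\le0]$.

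\emph{Case 3: there are at least two blocks, and no ligament is a cut node.} Then any two edges at a ligament node lie on a common cycle. A ligament of degree at least three would put one of its neighbors on two cycles, contradicting (S2). So all ligament nodes have degree two, and every edge lies on a cycle. By (S2), all blocks have degree two as well. Thus $G$ is a cycle $B_1,S_1,\dots,B_m,S_m$, with indices modulo $m\ge2$.

A \emph{local solution} of $B_i$ is an assignment to $B_i$ that satisfies the atoms and ligaments contained in $B_i$. It gives a point $(\alpha,\beta)$, consisting of its contributions to the sums of $S_{i-1}$ and $S_i$. The query holds if and only if we can choose one point per block with $\beta_i+\alpha_{i+1}\le0$ for all $i$.

By (S3), an assignment $\bm r$ to $\roots(B_i)$ fixes one of the two coordinates. Among the local solutions extending $\bm r$, only the minimum $M_{i,\bm r}$ of the other coordinate matters; it is $\infty$ if there are none. These minima are mutually independent. Their distributions can be computed from instances of $\calH[B_i]$, restricted to the tuples that agree with $\bm r$.

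We now replace each minimum $M$ by independent items. If $c_1<c_2<\cdots$ are its finite values of positive probability, create one item for each $c_j$, with probability $\Pr[M=c_j]/\Pr[M\ge c_j]$. This item carries the point made of $c_j$ and the fixed coordinate. The least present value has the same distribution as $M$, so the probability of the query is unchanged.

Finally, order the items of $B_i$ by $\beta$, breaking ties arbitrarily. The constraint $\beta_i+\alpha_{i+1}\le0$ has target $i+1$, and Lemma~\ref{lem:pointer} applies.

In all cases we make polynomially many calls of polynomial size, and the depth of the recursion is constant.
\end{proof}

\subsection{Hardness of unsafe queries}

We begin with two constructions that are used throughout. Tables that are not mentioned are zero.

\paragraph*{Items}
A block can simulate any set of independent \emph{items}, each carrying one integer for every edge of $G=G(\calH)$ at that block. For item $i$, put the tuple $(i,\dots,i)$ into each relation of the block. One chosen relation carries the probabilities, and the others are certain. Since the block is connected, its local solutions correspond to the present items. For each adjacent ligament, store the item's integer in the table of one variable that the ligament shares with the block.

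The query then asks for one present item per block such that the numbers at each ligament sum to at most zero. We may work in any subgraph of $G$, by putting $0$ on all other edges and giving all other blocks a single certain item.

\paragraph*{Wires}
Consider a path of this subgraph between two blocks, whose inner nodes have degree two in the subgraph. Let $Z$ be a finite set of integers. Give each inner block the certain items $(-z,z)$ for $z\in Z$. If the first block supplies $\alpha\in Z$ and the last supplies $-\beta$, then the ligaments of the path can be satisfied if and only if $\alpha\le\beta$.

\begin{lemma}\label{lem:S2}
If a block lies on two cycles of $G$, then $\pqe(\calH)$ is $\shP$-hard.
\end{lemma}

\begin{proof}
Either the cycles share only that block, or they share at least two nodes. In the latter case their union is 2-connected and is not a cycle. It then contains a \emph{theta}: two end nodes joined by three internally disjoint paths.

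\emph{Case 1: there is a theta whose ends are both blocks.} Take a planar graph $\Gamma$ with $n$ vertices, and let $\rho_1,\rho_2,\rho_3$ be the rank functions of the orders in Theorem~\ref{thm:known}(e). One end has an item for each vertex $v$, with probability $1/2$ and numbers $\rho_k(v)$. The other end has an item for each edge $e$, with probability $1-q$ and numbers $-\rho_k(e)$. Use the three paths as wires. The query holds exactly when a present vertex lies on a present edge. Hence
\[\Pr[\neg Q_\calH]=2^{-n}\sum_{U\subseteq V(\Gamma)}q^{e(U)},\]
where $e(U)$ is the number of edges meeting $U$. Interpolating in $q$, we obtain the coefficient of $q^{|E(\Gamma)|}$, and thus the number of vertex covers.

\emph{Case 2: otherwise.} We choose two cycles $C_1,C_2$ and blocks $A_1\in C_1\setminus C_2$, $A_2\in C_2\setminus C_1$ and $B\in C_1\cap C_2$.
\begin{itemize}
\item If the given cycles share only one block, use them. Each contains a further block.
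\item If a theta has one block end, let $B$ be that end. Since $G$ is simple and bipartite, at least two of the paths have an inner block. Close each of these two with the third path.
\item If a theta has two ligament ends, all three paths have an inner block. Close two of them with the third, and take $B$ on the third.
\end{itemize}
We work in $C_1\cup C_2$. Call an integer labeling of its edges \emph{balanced} if it sums to zero at every node. Let $f_k$ alternate between $1$ and $-1$ along $C_k$ and vanish elsewhere. The balanced labelings are exactly the combinations $if_1+jf_2$ with $i,j\in\mathbb Z$. Indeed, labels alternate in sign through nodes of degree two. So after subtracting a suitable combination, a balanced labeling is supported on $C_1\cap C_2$, which is a path or a single node, and hence vanishes.

Take an instance $E$ of $\ppdnf$. Name its left vertices $1,\dots,n$ and its right vertices $n,2n,\dots,n^2$, keeping the two sides distinct. The items of each block are the distinct restrictions to its edges of the labelings $if_1+jf_2$ with $(i,j)\in E$. The items of $A_1$ correspond to the non-isolated left vertices, and those of $A_2$ to the non-isolated right vertices. Give these probability $1/2$, and make all other items certain.

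If both ends of an edge $(i,j)$ are present, then $if_1+jf_2$ satisfies the query. Conversely, take any satisfying choice of items. The numbers of each item sum to zero, so the sums at the ligaments add up to zero. None is positive, so all are zero. The choice is therefore a labeling $if_1+jf_2$, where $i$ and $j$ are present vertices.

The item chosen at $B$ comes from some $(i',j')\in E$. If the cycles share only $B$, this item reveals both coefficients, so $(i,j)=(i',j')$. In a theta, $B$ has an edge common to both cycles, and its label gives $|i-i'|=|j-j'|$. The left side is less than $n$ and the right side is a multiple of $n$, so again $(i,j)=(i',j')$. Thus $\Pr[Q_\calH]$ is the answer to the $\ppdnf$ instance.
\end{proof}

\begin{lemma}\label{lem:S3}
If the skeleton is hierarchical and a block violates {\rm(S3)}, then $\pqe(\calH)$ is $\shP$-hard.
\end{lemma}

\begin{proof}
Let $B$ be the block and $S,S'$ its neighbors on the cycle. Choose non-root variables $u\in S\cap B$ and $u'\in S'\cap B$, possibly equal. Let $A$ be another block on the cycle. Put $\theta_u^S(a)=a$ and $\theta_{u'}^{S'}(a)=-a$. Give $A$ items of the form $(-z,z)$, and use the two paths between $B$ and $A$ as wires. The query now says that there are a local solution of $B$ and a present item $z$ with
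\[x_u\le z\le x_{u'}.\]
We fill the relations of $B$ with the projections of a list of assignments. In each assignment, all variables other than $u,u'$ take a common value, its \emph{name}. Every atom of $B$ contains a root, so in each local solution all these variables again carry a single name.

\emph{Case 1: some atom contains both $u$ and $u'$.} The sets of atoms containing $u$ and $u'$ are then nested. Since neither variable is a root, some atom of $B$ contains neither. For each edge $(i,j)$ of a $\ppdnf$ instance, list the assignment with name $i$ and $x_u=x_{u'}=j$. The tuples of the atom containing neither variable correspond to the left vertices. Give them probability $1/2$, and make the other tuples of $B$ certain. Give $A$ an item $j$ of probability $1/2$ for each right vertex $j$. The query holds exactly when both ends of some edge are present.

\emph{Case 2: no atom contains both.} Let $\Gamma$ be a graph on $[n]$ with edge set $E$, and let $\lambda\ge1$. For each edge $\{i,j\}$ with $i<j$, create $\lambda$ names. For each of them, list the four assignments with $x_u,x_{u'}\in\{2i,2j\}$. Fix one atom containing $u$ and one containing $u'$. For each name, the tuple with $x_u=2i$ in the first atom and the tuple with $x_{u'}=2j$ in the second have probability $1/2$. All other tuples of $B$ are certain. The block $A$ has items $2,4,\dots,2n$ of probability $1/2$, and certain items $3,5,\dots,2n-1$.

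For a given name, $x_u$ and $x_{u'}$ can be chosen separately. The least available $x_u$ and the greatest available $x_{u'}$ are independent and uniform on $\{2i,2j\}$. The outcome $(2i,2j)$ always satisfies the query, and $(2j,2i)$ never does. The outcomes $(2i,2i)$ and $(2j,2j)$ satisfy it exactly when the corresponding item of $A$ is present.

Let $U$ be the set of vertices whose items are absent. Given $U$, the names fail independently, and a name of $\{i,j\}$ fails with probability $(1+|\{i,j\}\cap U|)/4$. Let $e_k(U)$ count the edges with exactly $k$ ends in $U$. Then
\[
\Pr[\neg Q_\calH]=2^{-n}4^{-\lambda|E|}\sum_{U\subseteq[n]}\big(2^{e_1(U)}3^{e_2(U)}\big)^\lambda .
\]
Distinct pairs $(e_1,e_2)$ give distinct bases. So the values for $\lambda=1,\dots,(|E|+1)^2$ form an invertible Vandermonde system for the numbers of sets $U$ with each pair. The sets with $e_2(U)=0$ are the independent sets of $\Gamma$.
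\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Proposition~\ref{prop:safe} handles safe hypergraphs. For unsafe ones we use induction on $|\calV|$. If the skeleton is not hierarchical, set all tables to zero and apply Theorem~\ref{thm:known}(c). Otherwise every block has a root.

If a block $B$ violates (S1), then $\calH[U]$ is unsafe for $U=B\setminus\roots(B)$, and is hard by induction. We reduce from it by giving every variable outside $U$ a single value, with table entries zero. Every atom disjoint from $U$ gets one certain tuple. Violations of (S2) and (S3) are covered by Lemmas~\ref{lem:S2} and~\ref{lem:S3}.
\end{proof}

\subsection{Fixed inequalities}

Now let the inequalities be part of the query. Each has the form $\sum_{v\in S}c_vx_v\le c$ or $\sum_{v\in S}c_vx_v<c$, with rational constants and all $c_v\ne0$. Comparisons are a special case. The hypergraph of such a query has a skeleton edge for each non-ground atom and a ligament for each inequality.

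\begin{cor}\label{cor:fixed}
Let $Q$ be a self-join-free conjunctive query with fixed linear inequalities, and let $\calH$ be its hypergraph. If $\calH$ is safe, then $\pqe(Q)$ is in polynomial time. If $\calH$ is unsafe and each variable occurs in at most one inequality, then $\pqe(Q)$ is $\shP$-hard.
\end{cor}

\begin{proof}
Without self-joins, constants and repeated variables within an atom are selections, and ground atoms contribute independent factors. So we may ignore them. After clearing denominators, both kinds of inequality can be written with integer tables, which proves the first claim.

For the second, take an instance of $\pqe(\calH)$. Number its active domain by a bijection $\iota$ onto $[D]$, and put $L=|\calV|D+1$. If $v$ occurs in the inequality $S$ with right-hand side $c$, rename each value $a$ of $v$, in all atoms containing $v$, to
\[\big(L\,\theta^S_v(a)-\iota(a)+c/|S|\big)/c_v.\]
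This is well defined because $S$ is unique, and it is injective, so the equality joins are preserved. The left-hand side of the inequality minus $c$ becomes $L\sum_v\theta_v^S(x_v)-\sum_v\iota(x_v)$. This is negative if $\sum_v\theta_v^S(x_v)\le0$, and positive otherwise.
\end{proof}

\section{Conclusion}

We classified the probabilistic evaluation of Boolean $\faqai$ queries: safe hypergraphs are tractable and all others are $\shP$-hard. We also showed that, under ETH, no such classification extends to self-joins. Order comparisons then give conjunctive queries of infinitely many intermediate complexities, each determined up to a constant factor in the exponent.

One case left open is that of self-join-free queries that use a variable in several fixed comparisons. These comparisons share one order, which can make an unsafe hypergraph tractable, as happens for some IQ queries. We do not know whether this class has a dichotomy.

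Our intermediate queries use either unions or constants. It remains open whether a single constant-free conjunctive query with comparisons can be intermediate. It would also be interesting to know which running times between polynomial and exponential occur, beyond those of Theorem~\ref{thm:hierarchy}.

\end{document}
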